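# A Jointly Trained Estimator That Is Stable under Fit-Preserving Tuning and Multiply Robust over Disentangled Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doubly robust estimators of the Average Treatment Effect (ATE) use a fitted outcome model and fitted weights, and hyperparameter settings that predict almost equally well can give different estimates. Assume a bounded outcome and a known positivity bound, and fix any $K$ bounded procedures for re-tuning the two models, independently of the data. We construct a jointly trained pair such that, with high probability, no procedure moves the estimate by more than it increases the prediction loss, plus $O(\log(Kn)\log^3 n/n)$. No model needs to be consistent. For some libraries of procedures, weights trained without the outcomes cannot achieve a remainder below order $\sqrt{\log K/n}$.

The result yields multiple robustness over representations. Suppose that one of $K$ encoder–decoder pairs separates the covariates into a simple confounder and conditionally independent instruments and outcome predictors. Suppose also that the codes are short and discrete, or that the decoder specifies the law of the predictors. We obtain $\sqrt n$ inference when $\log K=o(\sqrt n/\log^3 n)$, even if neither the propensity score nor the outcome regression can be estimated consistently. This threshold is sharp up to logarithms. Without the decoders, uniform consistency can fail for every estimator when $K=2$. Our estimator uses exhaustive search and is not computationally practical.

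## 1 | INTRODUCTION

The Augmented Inverse Probability Weighting (AIPW) estimator of the ATE combines two first-step models, one for the outcome and one for the treatment. When these are Neural Networks (NNs), the analyst has many hyperparameter settings to choose from and usually chooses by predictive performance. This criterion is poorly matched to the goal. Near a good fit, perturbing one model by $\delta$ changes its prediction loss by order $\delta^2$. If the other model is inaccurate, the same perturbation can change the estimate by order $\delta$.

Rostami and Saarela [1] proposed avoiding the choice by passing all trained networks to the Multiply Robust (MR) estimator of Han and Wang [2]. Their covariates consist of confounders, instruments, outcome predictors and irrelevant inputs. Their guarantees require one of the first-step models to be consistent, which may be impossible when the instruments and predictors act in complicated ways. In their simulations, normalized AIPW also did better with a joint network (jNN) than with two separate networks (dNN).

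Several methods reduce the dependence on the first step. Double machine learning [3] gives valid inference when the product of the two errors is $o(n^{-1/2})$. Cui and Tchetgen Tchetgen [4] select the pair of learners whose estimate is least sensitive to a change of learner. Vermeulen and Vansteelandt [5] fit parametric models so that the estimate has zero derivative in the nuisance parameters, and this is the idea closest to ours. Collaborative targeting [6] and calibration [7] impose related equations. Gu et al. [8] and Gu [9] obtain remainders quadratic in the stochastic error of a black-box function class. For $\sqrt n$ inference, they need the class to approximate at least one of the two regressions well.

Another literature trains networks to disentangle confounders, instruments and predictors from covariates in which they are mixed [10, 11]. The effect is identified if the right factors are recovered. However, latent factors are in general not identifiable from the covariate distribution [12], and adjusting for a mixture of an instrument and a predictor creates bias. Choo et al. [13] give finite-sample guarantees for selecting among observed discrete covariates, with sample sizes that grow with the size of the full covariate alphabet.

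Our first goal is to train the two models so that tuning matters only to the extent that it damages the fit. The tuning procedures may be arbitrary bounded maps of the fitted functions. Our second goal is to use this property for inference when an unknown member of a library of representations is correct, without identifying that member or learning either regression.

The main tool, Lemma 1, is a form of multiaccuracy [14] or outcome indistinguishability [15] in which each test may inspect the entire fitted function. For $K$ tests, boosting on fresh samples has accuracy of order $(\log K/n)^{1/4}$, which is too slow for our purpose. Noarov and Roth [17] obtain near-optimal deterministic predictors for tests that see a covariate value and the prediction at that value. We obtain order $\sqrt{\log K/n}$, up to logarithms of $n$, for unrestricted tests. The link between size-penalized loss minimization and such tests is due to Błasiok et al. [16]. We also borrow description-length penalties [18] and the use of averages of fits to obtain fast rates [19]. The new step is to repeat the penalized fit on fresh samples and show that the length of the correction halves each time.

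Section 2 gives the notation and assumptions. Section 3 defines the estimator, states its stability and shows that separate training cannot match it. Section 4 treats entangled covariates, and Section 5 discusses limitations. All proofs are in Section 6.

## 2 | BACKGROUND

### 2.1 | Problem Setup and Assumptions

We observe $n\ge10$ independent copies of $(W,A,Y)\sim P$. The covariates $W$ lie in any measurable space, $A\in\{0,1\}$ and $Y\in[0,1]$. Write $g(W)=P(A=1\mid W)$ and $Q(a,W)=\mathbb E[Y\mid A=a,W]$. Under consistency and unconfoundedness given $W$, the ATE is

$$\beta=\mathbb E[Q(1,W)-Q(0,W)].$$

Every law considered below satisfies $\eta\le g\le1-\eta$ for a known, fixed $\eta\in(0,1/4]$. The letter $C$ denotes constants that depend only on $\eta$, unless stated otherwise.

### 2.2 | Doubly Robust Estimator

A *pair* $s=(q,u)$ consists of two bounded measurable functions of $(a,w)$, an outcome model and a weight. The true pair is $s_*=(Q,u_*)$, where $u_*(1,w)=1/g(w)$ and $u_*(0,w)=1/(1-g(w))$. It belongs to the convex set

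$$\mathcal S=\{(q,u):0\le q\le1,\ 1\le u\le1/\eta\}.$$

The AIPW score and the prediction loss of a pair are

$$
\begin{aligned}
\phi_s&=q(1,W)-q(0,W)+(2A-1)\,u(A,W)\{Y-q(A,W)\},\\
\ell_s&=\{Y-q(A,W)\}^2+u(A,W)^2-2u(0,W)-2u(1,W).
\end{aligned}
$$

The terms involving $u$ in $\ell_s$ form the Riesz regression loss [20]. Put $\beta(s)=\mathbb E\phi_s$ and $R(s)=\mathbb E\ell_s$, with $s$ held fixed in the expectation.

We use the inner product $\langle s,s'\rangle=\mathbb E[(qq'+uu')(A,W)]$ and its norm. The *crossed* pair is $s^\times=((2a-1)u,(2a-1)q)$. Crossing is a self-adjoint linear isometry. Since $\mathbb E[f(0,W)+f(1,W)]=\mathbb E[(fu_*)(A,W)]$ for every bounded $f$,

$$
\begin{aligned}
R(s)-R(s_*)&=\|s-s_*\|^2,\\
\beta(s)-\beta&=-\mathbb E[(2A-1)(u-u_*)(q-Q)]=-\tfrac12\langle s-s_*,(s-s_*)^\times\rangle .
\end{aligned}\tag{1}
$$

## 3 | JOINTLY TRAINED ESTIMATOR

A *direction* is any map $\Gamma$ from $\mathcal S$ to pairs whose components are bounded in absolute value by $2/\eta$. No continuity is required. Fix a countable indexed family of directions, with lengths $L(\Gamma)$ satisfying $\sum_\Gamma e^{-L(\Gamma)}\le1$. The family may depend on an auxiliary sample, but not on our $n$ observations.

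Let $J=\lceil\log_2n\rceil$. A *program* $\omega$ is a finite expression for a map $\mathcal S\to\mathcal S$. Programs and their lengths $|\omega|$ are built by three rules.

1. For each direction $\Gamma$ and each $t\in\{\pm2^{-i}:0\le i\le J\}$, the map $s\mapsto\operatorname{clip}(s+t\Gamma(s))$ is a program of length $L(\Gamma)+4\log n$. Here clip is pointwise projection onto $[0,1]\times[1,1/\eta]$.
2. The composition of two programs is a program, and their lengths add.
3. If $\omega$ is a program, so is $\bar\omega:s\mapsto(s+\omega s)/2$, with length $|\omega|+1$.

We also allow the empty program, which is the identity and has length zero.

Take $J$ disjoint blocks of $N=\lfloor n/(2J)\rfloor$ observations, and let $R_j$ be the average loss on block $j$. Starting from $s_0=(1/2,2)$, define for $j=1,\dots,J$

$$
\omega_j\in\arg\min_\omega\{NR_j(\omega s_{j-1})+\mu_j|\omega|\},\qquad s_j=\omega_js_{j-1},\qquad \mu_j=10^6jJ/\eta^2. \tag{2}
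$$

Ties are broken by a fixed enumeration. The trained pair is $\hat s=s_J$. Let $\hat\beta(s)$ and $\hat R(s)$ be the averages of $\phi_s$ and $\ell_s$ over the remaining $n_1\ge n/2$ observations. The estimator is $\hat\beta=\hat\beta(\hat s)$, and $\hat\sigma^2$ is the sample variance of $\phi_{\hat s}$ on those observations. Define

$$\varepsilon(L)=\frac{(L+\log n)\log^3n}{n}.$$

**Lemma 1.** With probability at least $1-1/n$, every direction in the family satisfies

$$|\langle\hat s-s_*,\Gamma(\hat s)\rangle|\le C\Big\{\|\Gamma(\hat s)\|\sqrt{\varepsilon(L(\Gamma))}+\varepsilon(L(\Gamma))\Big\}.$$

A *tuning map* is any map $T$ from $\mathcal S$ to pairs such that $s\mapsto Ts-s$ is a direction. Examples include replacing a model by another trained network, trimming the weights, removing an input, and refitting residuals on auxiliary data with given hyperparameters.

We say that $\hat s$ is *trained against* a library $\mathcal T$ if, for each $T\in\mathcal T$, the family contains the two directions

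$$s\mapsto Ts-s\qquad\text{and}\qquad s\mapsto(Ts-s)^\times,$$

with a common length $L_T$. For $K$ maps one can take $L_T=\log(2K)$. The crossed direction makes the training joint: any change proposed for one model is offered to the other as a regressor.

**Theorem 3.1.** Let $\hat s$ be trained against $\mathcal T$. With probability at least $1-2/n$, simultaneously for all $T\in\mathcal T$,

$$|\beta(T\hat s)-\beta(\hat s)|\le R(T\hat s)-R(\hat s)+C\varepsilon(L_T), \tag{3}$$

$$|\hat\beta(T\hat s)-\hat\beta(\hat s)|\le \hat R(T\hat s)-\hat R(\hat s)+C\varepsilon(L_T). \tag{4}$$

For example, let $\log K=o(\sqrt n/\log^3n)$. An analyst may try all $K$ maps on the held-out data and report any result whose loss is no larger than that of $\hat s$. The estimate then changes by $o(n^{-1/2})$. Stability alone does not imply a small bias, but it does so when one of the maps is correct in the following sense.

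**Theorem 3.2.** (a) Let $\hat s$ be trained against $\mathcal T$. Suppose that for every $s\in\mathcal S$ there is a $T\in\mathcal T$, possibly depending on $s$ and $P$, such that

$$R(Ts)\le R(s)+r,\qquad|\beta(Ts)-\beta|\le r,\qquad\varepsilon(L_T)\le r.$$

Then $|\beta(\hat s)-\beta|\le Cr$ with probability at least $1-2/n$.

(b) Along any sequence of laws and families for which $\beta(\hat s)-\beta=o_P(n^{-1/2})$ and $\mathbb E\operatorname{Var}(Y\mid A,W)$ is bounded away from zero,

$$\sqrt{n_1}\,(\hat\beta-\beta)/\hat\sigma\xrightarrow{d}N(0,1). \tag{5}$$

*Remark 1.* A map that overwrites $q$ by $Q$, or $u$ by $u_*$, cannot increase $R$ and removes the bias. Thus classical multiple robustness over fixed candidates is a special case, with a remainder of the type found in [8, 9]. Section 4 uses maps whose output remains far from the truth in both components. Also, (3) implies $R(\hat s)\le R(T\hat s)+C\varepsilon(L_T)$ for all $T$. This includes model selection aggregation, for which the order $\min(1,\log K/n)$ cannot be improved [21].

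The next result shows that the weights must be allowed to depend on the outcomes. It applies to a dNN, and places no restriction on how the outcome model is trained.

**Theorem 3.3.** Let $n$ be sufficiently large and $n\le K\le e^{n/100}$. There are a finite covariate space and at most $K$ tuning maps, each changing only $q$, with the following property. Let $\tilde s=(\tilde q,\tilde u)\in\mathcal S$ be any fitted pair for which $\tilde u$ depends on the data only through $(A_i,W_i)_{i\le n}$. Then under some law $P$, the event

$$|\beta(T\tilde s)-\beta(\tilde s)|\le R(T\tilde s)-R(\tilde s)+\frac1{200}\sqrt{\frac{\log K}{n}}\quad\text{for all }T \tag{6}$$

has probability at most $C/n$.

## 4 | APPLICATION: ENTANGLED CONFOUNDERS AND INSTRUMENTS

As in [1], let the treatment depend on confounders $X_c$ and instruments $X_{iv}$, and let the outcome depend on the treatment, $X_c$ and predictors $X_y$. We now allow $W$ to be an unknown, possibly nonlinear, mixture of these blocks and of irrelevant noise. We are given $K$ candidate descriptions of the mixture, fixed independently of the data. They may range over all architectures and discretized weights in a class of autoencoders. For a fixed architecture and polynomial precision, $\log K$ is then of the order of the number of weights times $\log n$.

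### 4.1 | Discrete Codes with Unknown Laws

A candidate consists of an encoder $w\mapsto(x_c,x_{iv},x_y)\in\{1,\dots,m\}\times\{0,1\}^b\times\{0,1\}^b$ and a decoder, which is a Markov kernel $D(dw\mid x_c,x_{iv},x_y)$. It is *valid* for a law if the encoded variables satisfy:

- **(V1)** $g(W)$ is a function of $(X_c,X_{iv})$, and $Q(a,W)$ is a function of $(a,X_c,X_y)$.
- **(V2)** $X_{iv}\perp X_y\mid X_c$.
- **(V3)** $D$ is the conditional law of $W$ given $(X_c,X_{iv},X_y)$.

Condition (V3) holds, in particular, for an autoencoder that reconstructs $W$ exactly. Nothing is assumed about the other candidates. Let $\rho$ be the total variation distance from $P$ to the set of laws for which some candidate is valid.

**Theorem 4.1.** There is a family of directions, determined by the candidates, $n$ and $\eta$, such that with probability at least $1-2/n$,

$$|\beta(\hat s)-\beta|\le C\Big\{\rho+\frac{\{\log K+m(b+\log n)\}\log^3n}{n}\Big\}.$$

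If this bound is $o(n^{-1/2})$ and $\mathbb E\operatorname{Var}(Y\mid A,W)$ is bounded away from zero, then (5) holds.

*Remark 2.* The theorem allows $2^b\gg n$. If $X_{iv}$ is uniform and $g=1/2\pm1/4$ with arbitrary signs, most values of $X_{iv}$ are never observed, so no estimator of $g$ is uniformly consistent. The same can hold for $Q$ at the same time.

### 4.2 | Continuous Codes

The codes can be continuous and of any dimension if each candidate specifies how the predictors are generated, as a normalizing flow with a Gaussian base law does. A candidate now consists of an encoder $w\mapsto x$, a decoder $D(dw\mid x)$, and a class $\mathcal H$ of functions $h(a,x)\in[0,1]$. With $X$ denoting the encoded covariates, it is *valid* if:

- **(V1′)** $g(W)$ is a function of $X$.
- **(V2′)** $\mathbb E[Y\mid A,X]=h_*(A,X)$ for some $h_*\in\mathcal H$.
- **(V3′)** $D$ is the conditional law of $W$ given $X$.

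The intended choice is $X=(X_c,X_{iv})$. Under (V1) and (V2), $h_*$ then depends only on $(A,X_c)$, so $\mathcal H$ can be small even when $Q$ and $g$ are complicated. Assume that, for $0<\tau\le1$, each class $\mathcal H$ has a supremum-norm $\tau$-net with at most $\exp(\Lambda\tau^{-\kappa})$ elements, where $\Lambda\ge1$ and $0<\kappa<2$. Define $\rho$ as before, using this notion of validity.

**Theorem 4.2.** There is a family of directions, determined by the candidates, $\Lambda$, $\kappa$, $n$ and $\eta$, such that with probability at least $1-2/n$,

$$|\beta(\hat s)-\beta|\le C\Big\{\rho+\frac{\log(Kn)\log^3n}{n}+\Big(\frac{\Lambda\log^3n}{n}\Big)^{2/(2+\kappa)}\Big\},$$

where $C$ depends only on $\eta$ and $\kappa$.

The term $\rho$ lets us handle a continuum of representations by discretizing it.

**Corollary 4.3.** Let $W=\Psi Z$, where $Z=(X_c,X_{iv},X_y)\sim N(0,I_p)$ and $\Psi$ is an unknown matrix with $\|\Psi\|_{op},\|\Psi^{-1}\|_{op}\le n$. The dimension $d$ of $X_c$ is fixed and known, and the other two dimensions are unknown. Assume (V1) and the following conditions.

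- The functions $x_c\mapsto\mathbb E[Q(a,W)\mid X_c=x_c]$ lie in a fixed, known Hölder ball of order $\gamma>d/2$.
- The conditional law of $(A,Y)$ given $Z=z$ is $n$-Lipschitz in $z$ in total variation.
- $\mathbb E\operatorname{Var}(Y\mid A,W)$ is bounded away from zero.

If $p=o(n^{1/4}/\log^2n)$, there is a family of directions for which (5) holds uniformly over this model.

### 4.3 | Lower Bounds

**Theorem 4.4.** (a) For $m=2$ and $2\le K<2^b$, there are $K$ candidates as in Section 4.1 such that every estimator $\tilde\beta$ satisfies

$$\sup_P\mathbb E|\tilde\beta-\beta|\ge c\Big\{n^{-1/2}+\min\Big(1,\frac{\log K}{n}\Big)\Big\}.$$

The supremum is over laws with a valid candidate, and $c>0$ is an absolute constant.

(b) For $m=2$ and $2^b\ge2n^2$, there are two encoders such that every estimator satisfies $\sup_P\mathbb E|\tilde\beta-\beta|\ge1/60$. Here the supremum is over laws for which one of the two encoders satisfies (V1) and (V2).

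Taking $b\asymp\log K$ in (a) shows that the dependence on $K$ in Theorem 4.1 is optimal up to logarithms of $n$. Part (b) shows that the decoders cannot be omitted.

## 5 | DISCUSSION

Prediction loss does not ordinarily control the effect of tuning on a causal estimate. At the jointly trained pair it does, up to a remainder comparable to the cost of model selection. This extends multiple robustness from correct models to correct operations on models. Removing the instruments from an outcome model is such an operation, and it can be carried out without knowing the outcome regression.

The results describe what is statistically possible. The search in (2) is exhaustive, its constants are large, and we report no simulations. Theorem 3.3 concerns a constructed library, so it does not by itself explain the advantage of the jNN observed in [1]. We require positivity given all covariates and do not claim semiparametric efficiency.

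Inference in Section 4 requires $\rho=o(n^{-1/2})$. A fine discretization of a correct class can meet this requirement, whereas a few pretrained autoencoders may not. It remains open whether the logarithmic factors can be removed, whether the exponent $1/4$ in Corollary 4.3 can be improved, and whether gradient-based training can achieve (3).

## 6 | APPENDIX

We use Bernstein's inequality in the following form. If $\xi_1,\dots,\xi_N$ are independent and centered, with $|\xi_i|\le v_0$ and $\mathbb E\xi_i^2\le v_1^2$, then

$$\Big|\sum_i\xi_i\Big|\le v_1\sqrt{2Nx}+\tfrac23v_0x$$

with probability at least $1-2e^{-x}$.

**Proof of Lemma 1.** Put $M=\mu_J=10^6J^2/\eta^2$, $B=43/\eta^2$ and $k_j=|\omega_j|$.

*Step 1: counting programs.* The sum of $e^{-|\omega|}$ over programs of the first kind is at most $2(J+1)n^{-4}\le n^{-3}$. If $z_i$ is the sum over nonempty expressions of depth at most $i$, then

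$$z_{i+1}\le n^{-3}+z_i^2+e^{-1}z_i.$$

By induction, $z_i\le2n^{-3}$ for all $i$. In particular, only finitely many programs have length below any given bound. The loss is bounded, so the minimum in (2) is attained.

*Step 2: concentration.* For $s,s'\in\mathcal S$,

$$|\ell_s-\ell_{s'}|\le2|q-q'|(A,W)+\frac2\eta|u-u'|(A,W)+2\sum_{a=0}^1|u-u'|(a,W).$$

The right side is at most $5/\eta^2$. By positivity, its $L^2(P)$ norm is at most $8\|s-s'\|/\eta$.

Condition on the blocks before $j$. For a program $\omega$ and a nonempty program $\omega'$, put $s=\omega s_{j-1}$, $s'=\omega's$ and $x=|\omega|+|\omega'|$. With probability at least $1-2e^{-x}$, for all $\theta\in(0,1]$,

$$
\begin{aligned}
N|(R_j-R)(s)-(R_j-R)(s')|&\le\frac{12}\eta\|s-s'\|\sqrt{Nx}+\frac{7x}{\eta^2}\\
&\le\theta N\|s-s'\|^2+\frac{Bx}\theta .
\end{aligned}\tag{7}
$$

By Step 1, this holds for all $j,\omega,\omega'$ outside an event of probability at most $5J/n^3\le1/n$. We work on the event where it holds.

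*Step 3: two bounds on the gain.* Define

$$G_j(\omega)=N\{R(s_j)-R(\omega s_j)\},\qquad V_j(\omega)=N\|s_j-\omega s_j\|^2.$$

At stage $j$, the program $\omega_j$ is at least as good as $\omega\circ\omega_j$. Hence $N\{R_j(s_j)-R_j(\omega s_j)\}\le\mu_j|\omega|$, and (7) gives, for every $\omega$,

$$G_j(\omega)\le\mu_j|\omega|+\theta V_j(\omega)+B(k_j+|\omega|)/\theta. \tag{8}$$

Now let $1\le j<J$ and suppose that $\omega=\omega_{j+1}$ is nonempty. Write $k=k_{j+1}\ge1$ and $V=V_j(\omega)$. At stage $j+1$ this program is at least as good as the empty one, so (7) gives

$$G_j(\omega)\ge\mu_{j+1}k-\theta V-Bk/\theta. \tag{9}$$

*Step 4: the lengths halve.* By (1) and the parallelogram identity,

$$G_j(\bar\omega)=G_j(\omega)/2+V/4,\qquad V_j(\bar\omega)=V/4.$$

Also $|\bar\omega|\le2k$. Apply (9) to $\omega$ and (8) to $\bar\omega$, both with $\theta=1/4$:

$$V/8-2Bk\le G_j(\bar\omega)\le2Mk+V/16+4B(k_j+2k).$$

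Since $10B\le M$, it follows that $V\le48M(k+k_j)$.

Next combine (8) and (9) for $\omega$, with $\theta=1/(600J)$. As $\mu_{j+1}-\mu_j=M/J$,

$$\frac MJk\le2\theta V+\frac{2B(k+k_j)}\theta\le\Big(96\theta M+\frac{2B}\theta\Big)(k+k_j)\le\frac M{3J}(k+k_j).$$

Therefore $k_{j+1}\le k_j/2$. This also holds when $\omega_{j+1}$ is empty.

Comparison with the empty program at stage 1 gives $\mu_1k_1\le5N/\eta^2$, so $k_1<n/2$. Thus $k_J<n2^{-J}\le1$. Every nonempty program has length at least one, so $k_J=0$.

*Step 5: conclusion.* Let $e=\hat s-s_*$, and write $\Gamma$ for $\Gamma(\hat s)$. Consider the program $\omega s=\operatorname{clip}(s+t\Gamma(s))$. Clipping is a contraction that fixes both $s_*$ and $\hat s$. Hence

$$G_J(\omega)\ge-N\{2t\langle e,\Gamma\rangle+t^2\|\Gamma\|^2\},\qquad V_J(\omega)\le Nt^2\|\Gamma\|^2.$$

Put $\varepsilon'=M\{L(\Gamma)+4\log n\}/N\le C\varepsilon(L(\Gamma))$. Use (8) with $j=J$, $\theta=1/2$ and both signs of $t$. This gives

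$$|\langle e,\Gamma\rangle|\le t\|\Gamma\|^2+\varepsilon'/t\qquad\text{for }t\in\{1,2^{-1},\dots,2^{-J}\}.$$

If $\|\Gamma\|^2\le\varepsilon'$, take $t=1$ to obtain the bound $2\varepsilon'$. Otherwise $t_*=\sqrt{\varepsilon'}/\|\Gamma\|$ lies in $[2^{-J},1)$, because $\|\Gamma\|\le3/\eta$ and $\varepsilon'\ge10^6/(\eta^2n)$. An available $t\in[t_*/2,t_*]$ then gives the bound $3\|\Gamma\|\sqrt{\varepsilon'}$. □

**Proof of Theorem 3.1.** Let $e=\hat s-s_*$, $\Delta=T\hat s-\hat s$ and $\varepsilon=\varepsilon(L_T)$. By (1),

$$R(T\hat s)-R(\hat s)=\|\Delta\|^2+2\langle e,\Delta\rangle,$$

$$\beta(T\hat s)-\beta(\hat s)=-\langle e,\Delta^\times\rangle-\tfrac12\langle\Delta,\Delta^\times\rangle.$$

By Lemma 1, both $|\langle e,\Delta\rangle|$ and $|\langle e,\Delta^\times\rangle|$ are at most $\|\Delta\|^2/12+C\varepsilon$. Consequently,

$$|\beta(T\hat s)-\beta(\hat s)|+\tfrac14\|\Delta\|^2\le R(T\hat s)-R(\hat s)+C\varepsilon, \tag{10}$$

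which proves (3).

Given the training blocks, $\phi_{T\hat s}-\phi_{\hat s}$ and $\ell_{T\hat s}-\ell_{\hat s}$ are bounded by $C$ and have $L^2(P)$ norm at most $C\|\Delta\|$. Apply Bernstein's inequality with $x=L_T+2\log n$ and take a union bound over $T$. Outside an event of probability at most $4/n^2$, both held-out averages are within $\|\Delta\|^2/8+C\varepsilon$ of their means. Together with (10), this proves (4). □

**Proof of Theorem 3.2.** For (a), apply (3) to the map that the hypothesis provides at $s=\hat s$.

For (b), condition on the training blocks. The score is bounded by $1+1/\eta$. Since $u\ge1$, its variance is at least $\mathbb E\operatorname{Var}(Y\mid A,W)$. The Berry–Esseen theorem gives a normal approximation for $\hat\beta-\beta(\hat s)$, and Chebyshev's inequality gives consistency of $\hat\sigma^2$. Both hold uniformly in $\hat s$ and $P$. The assumed bias bound completes the proof. □

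**Proof of Theorem 3.3.** Put $H=\lfloor\sqrt K\rfloor$, $l=\lfloor\sqrt{n/\log H}\rfloor$ and $r^2=l\log H/n$. For large $n$, we have $l\ge14$, $n^{-1/2}\le r\le1/3$ and $lH+2\le K$. The remainder $\delta=\sqrt{\log K/n}/200$ satisfies

$$\delta<\min\{1/(64l),\,r^2/32\}.$$

*The laws.* A covariate value consists of a stratum $j\in\{1,\dots,l\}$, signs $\chi_1,\dots,\chi_H$, and a further sign $\psi_\pi$ for each $\pi\in\{1,\dots,H\}^l$. Under $P_\pi$, the treatment is a fair coin. Given $A=1$, the covariates are uniform. Given $A=0$, they have density $1+r\psi_\pi$ relative to the uniform law. Thus $u_*(1,w)=2+r\psi_\pi$, and positivity holds. The outcome is Bernoulli, with $Q(0,w)=1/2$ and $Q(1,w)=1/2+\chi_{\pi_j}/4$ in stratum $j$.

*The maps.* Let $\|f\|_j^2=\mathbb E[A\,\mathbf 1\{\text{stratum}=j\}f^2]$, which does not depend on $\pi$. The functions $1/2+\chi_k/4$ are at mutual distance $(16l)^{-1/2}$ in this norm. Let $\pi_j(q)$ index the one nearest to $q(1,\cdot)$.

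For each $j$ and $k$, the map $T_{j,k}$ overwrites $q(1,\cdot)$ in stratum $j$ by $1/2+\chi_k/4$. Two further maps $T_\pm$ add $\pm(r/4)\psi_{\pi(q)}$ to $q(1,\cdot)$.

*Consequences of (6).* Suppose that (6) holds under $P_\pi$. Applying it to $T_{j,\pi_j}$ gives $\|\tilde q-Q\|_j^2\le\delta<1/(64l)$ for every $j$. Hence $\pi(\tilde q)=\pi$.

Put $x_\pi=\mathbb E[A\,\tilde u(1,W)\psi_\pi]$. This is the same functional of $\tilde u$ under all the laws above. By (1), each of $T_\pm$ changes $\beta(\tilde s)$ by $(r/4)|x_\pi-r/2|$ in absolute value. Their increases in $R$ average to $r^2/32$. Therefore

$$\frac r4\Big|x_\pi-\frac r2\Big|\le\frac{r^2}{32}+\delta<\frac{r^2}{16},$$

so the event $E_\pi=\{|x_\pi|>r/4\}$ occurs.

*This event is unlikely.* Bessel's inequality gives $\sum_\pi x_\pi^2\le1/(4\eta^2)$. Thus at most $4/(\eta r)^2$ of the events $E_\pi$ occur together. These events depend on the data only through $(A_i,W_i)_{i\le n}$. The likelihood ratio of those observations under $P_\pi$, relative to the uniform law $P_0$, has second moment $(1+r^2/2)^n\le H^{l/2}$. By the Cauchy–Schwarz inequality,

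$$H^{-l}\sum_\pi P_\pi(E_\pi)\le\Big(H^{l/2}\,H^{-l}\sum_\pi P_0(E_\pi)\Big)^{1/2}\le\frac{2}{\eta rH^{l/4}}\le\frac Cn.$$

Some $\pi$ therefore has $P_\pi(E_\pi)\le C/n$. □

**Lemma 2.** Suppose that $P$ and $P'$ are at total variation distance at most $\rho$. Their ATEs differ by at most $C\rho$. For any pair $s$ bounded by $3/\eta$, the same is true of their values of $R(s)$ and of $\beta(s)$.

*Proof.* The second claim holds because $\ell_s$ and $\phi_s$ are bounded by $C$. For the first, take the pair formed by the outcome regression of $P'$ and the true weight of $P$. By (1), its score has mean equal to the ATE under each law. □

In the next two proofs, choose a law $P'$ within $\rho+1/n$ of $P$ for which a candidate is valid. Primes on $\mathbb E$, $R$, $\beta$, $Q$, $u_*$, $s_*$ and norms refer to this law.

**Proof of Theorem 4.1.** Fix a candidate. Let $\sigma$ assign codes $\sigma_{iv}(a,x_c)$ and $\sigma_y(a,x_c)$ to each $(a,x_c)$. For $w$ with encoding $(x_c,x_{iv},x_y)$, define $s^\sigma=(q^\sigma,u^\sigma)\in\mathcal S$ by

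$$
\begin{aligned}
q^\sigma(a,w)&=\int q(a,w')\,D(dw'\mid x_c,\sigma_{iv}(a,x_c),x_y),\\
u^\sigma(a,w)&=\int u(a,w')\,D(dw'\mid x_c,x_{iv},\sigma_y(a,x_c)).
\end{aligned}
$$

This freezes the instruments in the outcome model and the predictors in the weight. The library consists of the maps $Ts=s^\sigma+h$, over all candidates, all $\sigma$, and all pairs $h$ of functions of $(a,x_c)$ with values in $n^{-1}\mathbb Z\cap[-1/\eta,1/\eta]$. It has at most $K2^{4mb}(2n/\eta+1)^{4m}$ members. We can therefore take

$$L_T\le C\{\log K+m(b+\log n)\}.$$

Now take the candidate that is valid under $P'$, and any $s\in\mathcal S$. By (V1), the treatment probability depends only on $(X_c,X_{iv})$. Hence (V2) and (V3) remain true after conditioning on $A$ as well.

Draw $\sigma_{iv}(a,x_c)$ and $\sigma_y(a,x_c)$ from the conditional laws of $X_{iv}$ and $X_y$ given $(A,X_c)=(a,x_c)$, independently of $(A,W)$. By conditional independence, $(A,X_c,\sigma_{iv}(A,X_c),X_y)$ has the same law as $(A,X_c,X_{iv},X_y)$. Since $Q'$ depends only on $(A,X_c,X_y)$,

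$$\mathbb E_\sigma\mathbb E'(q^\sigma-Q')^2=\mathbb E'\big(\mathbb E'[q\mid A,X_c,X_{iv},X_y]-Q'\big)^2\le\mathbb E'(q-Q')^2.$$

The same argument applies to $u^\sigma$, because $u'_*$ depends only on $(A,X_c,X_{iv})$. Adding the two inequalities shows that some $\sigma$ satisfies $R'(s^\sigma)\le R'(s)$.

For this $\sigma$, let $h^\circ=\mathbb E'[s'_*-s^\sigma\mid A,X_c]$, and let $h$ be $h^\circ$ rounded toward zero on the grid. By orthogonality,

$$R'(Ts)=R'(s^\sigma)-\|h^\circ\|'^2+\|h-h^\circ\|'^2\le R'(s)+2n^{-2}.$$

The first component of $Ts-s'_*$ is a function of $(A,X_c,X_y)$, and the second is a function of $(A,X_c,X_{iv})$. Given $(A,X_c)$, they are independent and have means of absolute value at most $1/n$. By (1), $|\beta'(Ts)-\beta'|\le n^{-2}$.

Lemma 2 transfers both bounds to $P$ at a cost $C(\rho+1/n)$. Theorem 3.2 now gives both claims. □

**Proof of Theorem 4.2.** For a candidate with encoder $x(\cdot)$, define

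$$\Pi f(a,w)=\int f(a,w')\,D(dw'\mid x(w)).$$

For $0\le i\le J+1$, let $\mathcal N_i$ be a $2^{-i}$-net of its class $\mathcal H$, of the assumed size. We take its elements to be $[0,1]$-valued and regard them as functions of $(a,w)$.

For each candidate and each level $0\le i\le J$, the family contains:

- the two directions of each tuning map $T_hs=(q-\Pi q+h,\ \Pi u)$ with $h\in\mathcal N_i$;
- the fixed directions $\big(0,\,(2a-1)2^{i-1}(h-\tilde h)\big)$ with $h\in\mathcal N_i$, $\tilde h\in\mathcal N_{i+1}$ and $\|h-\tilde h\|_\infty\le2^{1-i}$.

Give these directions the length $L_i=\log\{3K(J+1)\}+2\Lambda2^{\kappa(i+1)}$. Then $\sum_\Gamma e^{-L(\Gamma)}\le1$. Write $\varepsilon_i=\varepsilon(L_i)$, so that $\varepsilon_i\le2^{\kappa(i-j)}\varepsilon_j$ for $i\ge j$. We work on the event of Lemma 1, on which (3) also holds.

Take the candidate that is valid under $P'$. By (V1′) and (V3′), $\Pi$ is the conditional expectation given $(A,X)$ under $P'$. Moreover $\Pi u'_*=u'_*$ and $\Pi Q'=h_*$. Choose $h_i\in\mathcal N_i$ with $\|h_i-h_*\|_\infty\le2^{-i}$. Fix $j\le J$, put $T=T_{h_j}$ and write $\hat s=(\hat q,\hat u)$. Then

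$$T\hat s-s'_*=\big((I-\Pi)(\hat q-Q')+h_j-h_*,\ \Pi(\hat u-u'_*)\big).$$

Orthogonality and (1) give $R'(T\hat s)\le R'(\hat s)+4^{-j}$ and

$$\beta'(T\hat s)-\beta'=-\mathbb E'[(2A-1)(\hat u-u'_*)f],\qquad f=h_j-h_*.$$

The last expectation is the $P'$-mean of the bounded function $(2A-1)\hat uf-f(1,W)+f(0,W)$. It therefore changes by at most $C(\rho+1/n)$ when $P'$ is replaced by $P$. By Lemma 2 and (3),

$$|\beta(\hat s)-\beta|\le C(\rho+4^{-j}+\varepsilon_j)+\big|\mathbb E[(2A-1)(\hat u-u_*)f]\big|. \tag{11}$$

Write $f=\sum_{i=j}^J(h_i-h_{i+1})+(h_{J+1}-h_*)$. The $i$th summand contributes at most $C2^{-i}\sqrt{\varepsilon_i}$ to the last term of (11). This follows from Lemma 1 if $\varepsilon_i\le1$, and from boundedness otherwise. The final difference contributes at most $C/n$. Since $\kappa<2$, the total is at most

$$C2^{-j}\sqrt{\varepsilon_j}+C/n\le C(4^{-j}+\varepsilon_j).$$

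Choose $2^{-j}$ within a factor of two of $(\Lambda\log^3n/n)^{1/(2+\kappa)}$. If that quantity exceeds one, the claimed bound is trivial. □

**Proof of Corollary 4.3.** Index the candidates by an integer $d\le k\le p$ and an invertible matrix $\Psi'$ with entries in $n^{-5}\mathbb Z\cap[-n,n]$. Then $\log K=O(p^2\log n)$. The encoder returns the first $k$ coordinates of $\Psi'^{-1}w$. The decoder appends $p-k$ independent standard normal variables and multiplies by $\Psi'$.

Let $\mathcal H$ consist of the functions $h(a,x_c)\mathbf 1\{\|x_c\|_\infty\le\log n\}$, where each $h(a,\cdot)$ is $[0,1]$-valued and lies in the Hölder ball. On a cube of side $t\ge1$, that ball has supremum-norm entropy $O(t^d\tau^{-d/\gamma})$ [22, Theorem 2.7.1]. We may thus take $\kappa=d/\gamma<2$ and $\Lambda=O(\log^dn)$.

Round the entries of $\Psi$ toward zero to obtain $\Psi'$. For large $n$, the matrix $G=\Psi^{-1}\Psi'$ satisfies $\|G-I\|_{op}\le pn^{-4}\le n^{-3}$, so $\Psi'$ is invertible. Let $P'$ be the law of

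$$\big(\Psi'Z,\ A,\ Y\mathbf 1\{\|X_c\|_\infty\le\log n\}\big).$$

The candidate with this $\Psi'$ and $k=\dim(X_c,X_{iv})$ is valid for $P'$.

The truncation changes the law by at most $2de^{-(\log n)^2/2}$. By Pinsker's inequality and the Lipschitz assumption, the change of matrix costs at most

$$\operatorname{TV}\{N(0,I),N(0,GG^T)\}+n\,\mathbb E\|(G^{-1}-I)Z\|=O(n^{-2}\sqrt p).$$

Hence $\rho=O(1/n)$. The bound in Theorem 4.2 is $O(p^2\log^4n/n)+o(n^{-1/2})=o(n^{-1/2})$, uniformly over the model. Theorem 3.2(b) applies along every sequence of laws in the model, which proves uniformity. □

**Proof of Theorem 4.4.** We use Le Cam's bound [23, Chapter 2]. Suppose that $F_0$ and $F_1$ are mixtures of sample laws on which the ATE equals $\beta_0$ and $\beta_1$, respectively. Then the maximal risk is at least $|\beta_1-\beta_0|\{1-\operatorname{TV}(F_0,F_1)\}/2$. Also,

$$1-\operatorname{TV}(F_0,F_1)\ge\frac1{2\{1+\chi^2(F_1,F_0)\}}.$$

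Let $Y$ be binary, and put $\tilde A=2A-1$ and $\tilde Y=2Y-1$.

(a) Let $W\in\{0,1\}^b$, and let $\chi_1,\dots,\chi_K$ be distinct nonconstant parity functions with values $\pm1$. Candidate $k$ has $x_c=\chi_k(w)$, $x_{iv}=w$ and constant $x_y$. Its decoder returns $x_{iv}$.

Under $P_0$, the triple $(W,\tilde A,\tilde Y)$ is uniform and $\beta=0$. Let $P_k$ have density

$$1+t\chi_k(W)(\tilde A+\tilde Y) \tag{12}$$

relative to $P_0$, where $t^2=\min(\log K,n)/(16n)$. Then $g=(1+t\chi_k)/2$ and

$$\mathbb E[\tilde Y\mid\tilde A,W]=\frac{t\chi_k}{1+t\tilde A\chi_k}.$$

Thus candidate $k$ is valid and $\beta=-t^2/(1-t^2)$. By orthogonality of the parities, the uniform mixture of the $P_k^n$ has $\chi^2$ divergence $\{(1+2t^2)^n-1\}/K\le1$ from $P_0^n$. This gives the second term of the bound.

For the first term, compare $P_0$ with the density $1+\tilde A\tilde Y/(2\sqrt n)$. All candidates are valid for this law, its ATE is $1/(2\sqrt n)$, and the $\chi^2$ divergence of the sample is at most $e^{1/4}-1$.

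(b) We use random sign functions, in the spirit of Robins and Ritov [24]. Let $W=(S,U,V)$, where $S$ is a sign and $U,V\in\{0,1\}^b$. The first encoder returns $(\text{constant},U,V)$, and the second returns $(S,U,V)$.

For sign functions $\xi$ and $\zeta$, define a law as follows. The variables $U$ and $V$ are independent and uniform. Given them, $\tilde A$, $\tilde Y$ and $S$ are independent, with respective means

$$\xi(U)/2,\qquad\zeta(V)/2,\qquad\{\xi(U)+\zeta(V)\}/2.$$

The first encoder satisfies (V1) and (V2), and $\beta=0$. Let $F_0$ be the mixture of the sample laws over independent, uniformly random $\xi$ and $\zeta$.

Under $P_1$, let $(U,V)$ be uniform and independent of $(S,\tilde A,\tilde Y)$, which has density $1+S(\tilde A+\tilde Y)/4$. The second encoder satisfies (V1) and (V2). The calculation following (12), with $t=1/4$, gives $\beta=-1/15$.

Under $F_0$, condition on any values of $(U_i,V_i)_{i\le n}$ with no repeated $U_i$ and no repeated $V_i$. The triples $(S_i,\tilde A_i,\tilde Y_i)$ are then independent. They satisfy $\mathbb E S\tilde A=\mathbb E S\tilde Y=1/4$, and every other nonempty product of distinct coordinates has mean zero. Their law is therefore the same as under $P_1$. Hence

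$$\operatorname{TV}(F_0,P_1^n)\le n^22^{-b}\le1/2,$$

and Le Cam's bound gives $1/60$. □
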